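# The Price of a Moving Budget in Bi-Level Online Provisioning and Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much harder safe scheduling becomes when a provisioning layer moves its budget, as in the bi-level model of Liu, Koksal and Shi. Their tabular regret bound is the same for moving and fixed budgets. We show that in general the gap is polynomial, and we determine it. Consider classes of constrained Markov decision processes with $m$ resources in which each fixed budget can be learned safely with $\tilde O(\sqrt K)$ regret over $K$ episodes. If the budget travels a path of length one, the optimal regret in the worst such class is $\tilde\Theta(K^{(2^{m+1}-1)/(3\cdot 2^m-1)})$. This is $K^{3/5}$, $K^{7/11}$ and $K^{15/23}$ for one, two and three resources. We give matching bounds for every path length. The lower bound holds even when the path and all dual multipliers are known. The upper bound is a black-box reduction based on a new packing theorem for convex functions along curves. For one resource, the full bi-level problem has static regret $\tilde\Theta(\sqrt K)$, but dynamic regret $\tilde\Theta(K^{3/5})$ at path length one.

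## I. Introduction

A network slice is provisioned slowly and scheduled quickly. Once per episode the operator reserves bandwidth, compute or energy, and a scheduler spends it slot by slot under unknown traffic. Liu, Koksal and Shi [1] model this by online convex optimization (OCO) on top of a constrained Markov decision process (CMDP). They stress that the CMDP's threshold moves, so that fixed-threshold learners no longer apply. Yet their lower-level bound, $\tilde O(ST^3\sqrt{AK}/\gamma)$, equals the bound of DOPE [2] for a fixed threshold. This leaves open whether movement has a statistical price. The question matters whenever the operator knows enough structure to beat the tabular bound at a fixed budget.

Safe learning at a fixed threshold is well understood. Regret $\tilde O(\sqrt K)$ without violations is attained in [2], [3], and the optimal dependence on the safety margins is studied in [4]. Random thresholds that must be estimated are treated in [5]. These works do not say what a fixed-threshold guarantee implies once the threshold moves.

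The budget can also be viewed as a drifting context. Restarting after each small drift gives the $K^{2/3}$ rate familiar from Lipschitz and non-stationary bandits [6], [7]. Two bounded derivatives give $K^{3/5}$ for drift in time [8] and $K^{(m+2)/(m+4)}$ for $m$-dimensional contexts [9]. However, the optimal value of a CMDP is not smooth in the budget. It is convex, with creases in unknown positions and directions.

Convex approximation theory handles such creases. A Lipschitz convex function on an $m$-dimensional box can be approximated within $\epsilon$ by $O(\epsilon^{-m/2})$ affine pieces [10], and Macbeath regions describe the right shapes for the pieces [11], [12]. These results count pieces over the whole domain, whereas a budget visits only a curve. For a curve of length one and $m\ge2$, they do not improve on the trivial count $1/\epsilon$.

Two difficulties therefore arise. *(i) The number of pieces that a curve can meet must be determined.* We show that it is $\epsilon^{-(1-2^{-m})}$. *(ii) The pieces must be found safely,* from noisy losses, while the budget moves. Our contributions are the following.

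- **Lower bound.** We construct two-slot CMDPs in which every fixed budget is easy but a slowly moving budget is polynomially harder (Theorem 1). Hence the size factors in Lemma 1 of [1] cannot be replaced by the fixed-budget difficulty of the problem.
- **Matching upper bound.** We turn arbitrary safe fixed-budget learners into a safe moving-budget learner. It attains the lower bound up to logarithms for every $m$ and every path length (Theorem 2).
- **Bi-level regret.** The lower bound extends to dynamic benchmarks, which [1] leaves as future work. For one resource we match it, and we obtain $\tilde O(\sqrt K)$ static regret for every class that is learnable at fixed budgets (Theorem 3).

*Notations:* $a\vee b=\max\{a,b\}$, $a\wedge b=\min\{a,b\}$, $[a]^+=a\vee0$ and $0^0=1$. Vector inequalities are coordinatewise. $\mathbb B$ and $\mathbb B_1$ are the Euclidean and $\ell_1$ unit balls. The letter $C$ and the relations $\lesssim,\gtrsim$ involve constants that depend only on $m,T,\gamma$, unless stated otherwise. We assume $K\ge2$.

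## II. Problem Formulation

We use the model of [1], with $m$ resources and a known class $\mathcal P$ of transition kernels. In [1], $m=1$ and $\mathcal P$ contains all kernels.

### A. Upper-Level Budget Provisioning

In episode $k\le K$ a budget $b_k\in\mathcal B=[B_0,T]^m$ is chosen. It costs $f_k(b_k)+\alpha\|b_k-b_{k-1}\|^2$, where $b_0=0$. The function $f_k$ is convex and differentiable, has gradient norm at most $F$, and is revealed after the episode.

### B. Lower-Level Stateful Scheduling

An episode is a $T$-slot MDP with finite state and action spaces and a fixed initial distribution. It has losses $l_t(s,a)\in[0,1]$, consumptions $d_t(s,a)\in[0,1]^m$ and an unknown kernel $P\in\mathcal P$. Let $V_l(\pi)$ and $V_d(\pi)$ be the expected totals of a policy $\pi$. As in [4], a policy may be a mixture whose component is drawn when the episode starts.

### C. Cross-Level Coupling

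The policy $\pi_k$ must satisfy $V_d(\pi_k)\le b_k$, and it adds $\beta V_l(\pi_k)$ to the cost. We assume a known slack $\gamma\in(0,B_0]$: under every $P\in\mathcal P$, some policy has $V_d\le(B_0-\gamma)\mathbf 1$. The optimal loss

$$L(x)=\min\{V_l(\pi):V_d(\pi)\le x\}\tag{1}$$

is convex, with values in $[0,T]$, for $x\ge(B_0-\gamma)\mathbf 1$. Hence its subgradients on the box $\mathcal X=[B_0-\gamma/2,\,T+\gamma/2]^m$ have norm at most $G=2T/\gamma$.

**Definition 1.** The class $\mathcal P$ is *$(\rho,\delta)$-learnable* if each $x\in\mathcal X$ has an algorithm $\mathsf A_x$ with the following guarantee. Under every $P\in\mathcal P$, with probability at least $1-\delta$, for all $n\le K$,

$$V_d(\pi_n)\le x\qquad\text{and}\qquad\sum_{i\le n}\big(V_l(\pi_i)-L(x)\big)\le\rho\sqrt n .$$

### D. Performance Metrics

The *path length* of a budget sequence is $\sum_{k=2}^K\|b_k-b_{k-1}\|$. The lower-level regret, which Lemma 1 of [1] bounds, is

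$$\mathrm{Reg}_{\rm LL}=\sum_{k}\big(V_l(\pi_k)-L(b_k)\big).\tag{2}$$

The total regret against budgets $b_1^\circ,\dots,b_K^\circ\in\mathcal B$, with $b^\circ_0=0$, is

$$\begin{aligned}\mathrm{Reg}(b^\circ)={}&\sum_k\big[f_k(b_k)+\alpha\|b_k-b_{k-1}\|^2+\beta V_l(\pi_k)\big]\\&-\sum_k\big[f_k(b^\circ_k)+\alpha\|b^\circ_k-b^\circ_{k-1}\|^2+\beta L(b_k^\circ)\big].\end{aligned}\tag{3}$$

Constant sequences $b^\circ$ give the static regret of [1].

## III. Motivating Example

*a) Scenario.* A base station has many transmission modes, each with a known resource vector and a known delay. Every mode can use one of two carriers. One carrier drops slightly fewer packets, and which one depends on the mode.

*b) Fixed budget.* An optimal schedule mixes at most $m+1$ modes. The station has to learn only $m+1$ carrier choices, however many modes exist.

*c) Moving budget.* Each mode that becomes optimal along the path brings a new carrier choice. To matter at accuracy $\epsilon$, two modes at distance $h$ must have resource prices that differ by about $\epsilon/h$. Prices are bounded, so a row with spacing $h$ holds about $h/\epsilon$ modes.

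*d) Repeated squaring.* Suppose the path can spend length $q\epsilon$ per mode. A row along the first resource holds $q$ modes and has length $q^2\epsilon$. The path can therefore afford a step of $q^2\epsilon$ between rows, which leaves room for $q^2$ rows. A third resource holds $q^4$ layers, and so on. This gives $N=q^{2^m-1}$ modes. Path length one means $Nq\epsilon=1$, so $N=\epsilon^{-(1-2^{-m})}$. Balancing $K\epsilon=\sqrt{NK}$ gives the exponents in the abstract.

## IV. Bi-Level Algorithm Design

Fix $\delta\in(0,1)$ and put $\delta'=\delta/(4(2m+1)K)$. Suppose that $\mathcal P$ is $(\rho,\delta')$-learnable, and set

$$\bar\rho=\rho+T\sqrt{\log(2K/\delta')},\qquad\epsilon_j=2T\,2^{-j},\qquad w=\frac1{256m+2}.$$

### A. Upper Level OCO via Estimated Slopes

The lower level below accepts any budget sequence. For the bi-level problem with $m=1$, it also returns a slope $\hat p_k$, which plays the role of the dual feedback in [1]. We then take $b_1=B_0$ and

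$$b_{k+1}=\mathrm{Proj}_{\mathcal B}\Big(b_k-\big(f_k'(b_k)+\beta\hat p_k\big)/\sqrt K\Big).\tag{4}$$

### B. Lower Level Learning via Cells

For $c\in\mathcal X$ define

$$g_c(u)=L(c+u)+L(c-u)-2L(c),\qquad M_\epsilon(c)=\{u:g_c(u)\le\epsilon\},\tag{5}$$

with $g_c(u)=\infty$ unless both $c\pm u$ lie in $\mathcal X$. On $c+M_\epsilon(c)$ the function $L$ is affine up to $\epsilon$. These sets are a functional form of Macbeath regions. We arrange them in a hierarchy, as [11] does for a known convex body.

*1) Cells.* A cell has a level $j$, a center $c\in\mathcal B$ and an invertible $m\times m$ matrix $U$, its *frame*. It *covers* the set $c+\frac12U\mathbb B_1$. It is *valid* if

$$U\mathbb B_1\subseteq M_{\epsilon_j}(c)\subseteq128m\,U\mathbb B_1.\tag{6}$$

A cell owns a fresh copy of $\mathsf A_x$ at each vertex $x=c\pm Ue_i$. A copy sees only the episodes in which it is run.

*2) Tests.* A cell tests a vector $u$ by a three-point comparison, in the spirit of [13]. It rejects at once if one of $c\pm u$ is outside $\mathcal X$, or if $u\notin128m\,U\mathbb B_1$. Otherwise it starts three fresh copies, called *probes*, at $c+u$, $c-u$ and $c$. Each round runs each probe once.

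After round $n$, let $\hat g_n$ be $g_c(u)$ with $L$ replaced by the probes' average realized episode losses, and let $\eta_n=4\bar\rho/\sqrt n$. The cell rejects if $\hat g_n-\eta_n>\epsilon_j/2$. Otherwise it accepts if $\eta_n\le\epsilon_j/4$, and continues if not.

*3) Calibration.* A cell first tests $u=0$, which enforces a minimum lifetime. It then refines its frame by determinant doubling, as for barycentric spanners [14]. Starting from $\tilde U=U$, it tests $\tilde Uv$ for each $v$ in

$$\mathcal V=\{v\in\tfrac1{2m}\mathbb Z^m:\|v\|_\infty=2\}.$$

When a test accepts, $\tilde Uv$ replaces a column $i$ of $\tilde U$ with $|v_i|=2$, and the sweep restarts. The search ends when a whole sweep is rejected. When (4) is used, the slope search of Appendix D follows. The cell is then *calibrated*.

*4) Serving an episode.* Let $b_k=c+Uy$ with $\|y\|_1\le\frac12$, and let the next probe to be run be at $c+Uv$. Put $y'=(y-wv)/(1-w)$, so that $\|y'\|_1\le1$. The cell runs the probe with probability $w$. It runs the copy at $c\pm Ue_i$ with probability

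$$(1-w)\Big([\pm y_i']^++\frac{1-\|y'\|_1}{2m}\Big).$$

The budget of the selected copy has mean exactly $b_k$.

**Algorithm 1: Cell-Based Budget Tracking.** In episode $k$, receive $b_k$ and set $j=0$.

1. Take the oldest level-$j$ cell that covers $b_k$. If there is none, create one with center $b_k$ and the following frame.
   - For $j=0$, $U$ is diagonal, and $U_{ii}$ is the distance from $b_k$ to the boundary of $\mathcal X$ along axis $i$.
   - For $j\ge1$, $U=\tilde U/8$. Here $\tilde U$ is the refined frame of the cell taken at level $j-1$, called the *parent*.
2. If the cell taken is calibrated, increase $j$ by one and return to step 1.
3. Otherwise let it serve the episode and advance its calibration.

## V. Regret Analysis and Budget Guarantee

### A. Regret Decomposition and Rates

As in [1], the total regret is $\beta\,\mathrm{Reg}_{\rm LL}$ plus the regret of the budgets on the losses $f_k+\beta L$, including switching. We first determine $\mathrm{Reg}_{\rm LL}$. Define

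$$\mathcal N(\epsilon,\ell)=\min_{0\le r\le m}\ (\ell/\epsilon)^{1-2^{-r}}\,\epsilon^{-(m-r)/2^{r+1}},\tag{7}$$

where $r$ ranges over integers. Let $\psi_m(n,\ell)$ be the solution $\epsilon$ of $n\epsilon^2=1\vee\mathcal N(\epsilon,\ell)$. Explicitly,

$$\psi_m(n,\ell)=n^{-1/2}\ \vee\ \min_{0\le r\le m}\left(\frac{\ell^{\,2^{r+1}-2}}{n^{\,2^{r+1}}}\right)^{1/(6\cdot2^r+m-r-2)}.\tag{8}$$

For $\epsilon\le\ell\le1$, the minimum in (7) is attained at $r=m$, since $s/2\ge1-2^{-s}$ for integers $s\ge0$. The table shows $K\psi_m(K,\ell)$.

| Path length | $m=1$ | $m=2$ | $m=3$ | General $m$ |
|---|---|---|---|---|
| $0$ | $K^{1/2}$ | $K^{1/2}$ | $K^{1/2}$ | $K^{1/2}$ |
| $1$ | $K^{3/5}$ | $K^{7/11}$ | $K^{15/23}$ | $K^{(2^{m+1}-1)/(3\cdot2^m-1)}$ |
| Unrestricted | $K^{3/5}$ | $K^{2/3}$ | $K^{5/7}$ | $K^{(m+2)/(m+4)}$ |

### B. Lower-Level Regret Bounds

**Lemma 1 (Packing along a curve).** *Let $0<\epsilon\le2T$ and $0<\kappa\le\frac12$. Suppose that $c_1,\dots,c_N\in\mathcal B$ lie on a curve of length at most $\ell$, and that the sets $c_n+\kappa M_\epsilon(c_n)$ are disjoint. Then $N\lesssim1\vee\mathcal N(\epsilon,\ell)$, with a constant that also depends on $\kappa$.*

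Thus no convex function and no curve can beat the repeated squaring of Section III, however the creases bend. The complete proof is in Appendix A.

*Proof sketch.* A thin region carries a large change of gradient. A volume argument therefore limits the number of thin regions in any ball. We sort the regions by their first long axis and apply this bound at a different radius for each group.

**Theorem 1 (Lower bound).** *Let $m\ge1$, $K\ge S\ge2$ and $\ell\ge0$, and put $c_m=m^{-2}2^{-m-8}$. There are a class $\mathcal P$, with $S$ states, $T=2$ and $B_0=\gamma=\frac12$, and a sequence $b^\circ$ with $\|b^\circ_{k+1}-b^\circ_k\|\le\ell/K$ for $1\le k<K$, such that:*

1. *For every $\delta\in(0,1)$, the class is $(\rho,\delta)$-learnable with $\rho^2=(m+1)S\log((m+1)S/\delta)$.*
2. *The functions $L$ and $V_d$ are the same for all $P\in\mathcal P$.*
3. *For every algorithm run with budgets $b_k=b_k^\circ$, there is a $P\in\mathcal P$ under which, with probability at least $1/3$, it violates a budget or has*
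$$\mathrm{Reg}_{\rm LL}\ge c_mK\,\psi_m(K/S,\ell).$$

The algorithm may know the whole path and, by part 2, every multiplier. The path is also one that the upper-level update of [1] can produce. With exact multipliers $\lambda_k$ and step size $1/(\theta k)$, it results from the gradients $\nabla f_k(b_k)=\beta\lambda_k-\theta k(b^\circ_{k+1}-b^\circ_k)$, whose norm is at most $8\beta+\theta\ell$.

The number of actions grows with $K$, as the tabular bound requires. For $m=\ell=1$ and $S=2$ we have $A=\Theta(K^{1/5})$. Every fixed budget then costs $\tilde O(\sqrt K)$, while the moving budget costs the full tabular rate $\sqrt{AK}$. The complete proof is in Appendix B.

*Proof sketch.* We place the modes of Section III on an anisotropic paraboloid and let the budget pause at each one. During a pause, only that mode with its better carrier is nearly optimal. There are too few episodes to identify most of these carriers.

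**Theorem 2 (Upper bound and safety).** *Let $\mathcal P$ be $(\rho,\delta')$-learnable. Let the budgets be chosen arbitrarily from past observations, and let $\ell$ be their realized path length. With probability at least $1-\delta$, Algorithm 1 satisfies $V_d(\pi_k)\le b_k$ for all $k$, and*

$$\mathrm{Reg}_{\rm LL}\lesssim K\,\psi_m(K/\bar\rho^2,\ell)+\bar\rho\sqrt{K\log K}.$$

The algorithm does not know $\ell$. The class of Theorem 1 has $\bar\rho^2=\tilde O(S)$, and $\psi_m(n/a,\ell)\le\sqrt a\,\psi_m(n,\ell)$ for $a\ge1$. So the two theorems match in $K$, $\ell$ and $\rho$ up to logarithms. The complete proof is in Appendix C.

*Proof sketch.* Safety holds because each mixture has mean budget $b_k$. A cell that serves $n$ episodes costs $O(\bar\rho\sqrt n)$. Lemma 1 bounds the number of coarse cells, and the time needed for calibration bounds the number of fine ones.

### C. Final Regret Bounds

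**Theorem 3 (Bi-level regret).**

*(a) Take the class and the sequence $b^\circ$ of Theorem 1, and any $\theta>0$. There are $\theta$-strongly convex quadratic costs $f_k$, with $F\le8\beta+2\theta\sqrt m$, such that the following holds. For every algorithm, even one that knows all $f_k$ in advance, there is a $P\in\mathcal P$ under which, with probability at least $1/3$, it violates a budget or has*

$$\mathrm{Reg}(b^\circ)\ge\beta c_mK\psi_m(K/S,\ell)-\alpha\,(m/4+\ell^2/K).$$

*(b) Let $m=1$ and let $\mathcal P$ be $(\rho,\delta')$-learnable. With probability at least $1-\delta$, Algorithm 1 with update (4) violates no budget and satisfies, for every $\ell$ and every $b^\circ$ of path length at most $\ell$,*

$$\mathrm{Reg}(b^\circ)\lesssim\Big(\bar\rho\sqrt K+\bar\rho^{4/5}(\ell\wedge1)^{1/5}K^{3/5}\Big)\log^2K+\ell\sqrt K .$$

*Here the constant also depends on $F,\alpha,\beta$.*

For $m=1$ and $\ell\le1$ the two parts match up to logarithms and an additive constant. Taking $\ell=0$ extends the $\tilde O(\sqrt K)$ static guarantee of [1] to every learnable class, without strong convexity. That extension cannot come from a bound on $\mathrm{Reg}_{\rm LL}$ that holds for all budget paths, since such a bound is at least of order $K^{3/5}$. The complete proof is in Appendix D.

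*Proof sketch.* For (a), we price each resource at its multiplier along $b^\circ$, so that changing the budget gains nothing. For (b), the estimated slopes make the upper-level regret negative in cells far from the comparator. This gain pays for learning in those cells.

## VI. Conclusion and Future Work

A moving budget has a polynomial statistical price, even with perfect dual feedback. We determined this price for every number of resources and every path length. For one resource, it appears in dynamic regret but not in static regret.

Two questions remain. First, for $m\ge2$, Theorem 2 matches Theorem 3(a) only when the comparator path is announced and can be followed. We do not know the rate for an unannounced path. Second, our constants grow at least exponentially in $m$ and are not optimized in $T$ or $\gamma$.

## Appendix A: Proof of Lemma 1

### A. Auxiliary Lemma

For $c\in\mathcal X$, fix $p\in\partial L(c)$ and put $D(u)=L(c+u)-L(c)-p\cdot u$, with $D(u)=\infty$ if $c+u\notin\mathcal X$. Then $D$ is convex and nonnegative, $D(0)=0$, and $g_c(u)=D(u)+D(-u)$. The next lemma adapts standard properties of Macbeath regions.

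**Lemma 2.** *Write $M(c)=M_\epsilon(c)$, and let $c,c'\in\mathcal X$.*

*(a) $M(c)$ is compact, convex and symmetric, and $M_\epsilon(c)\subseteq M_{a\epsilon}(c)\subseteq aM_\epsilon(c)$ for $a\ge1$. If $c\in\mathcal B$ and $\epsilon\le2T$, then $M(c)\supseteq\frac{\epsilon}{2G}\mathbb B$.*

*(b) If $c'\in c+\frac12M(c)$, then $\frac14M(c)\subseteq M(c')\subseteq2M(c)$.*

*(c) If $0<a\le1$ and $c'\notin c+aM(c)$, then $c+\frac a9M(c)$ and $c'+\frac a9M(c')$ are disjoint.*

*Proof.* (a) The function $g_c$ is convex, even and lower semicontinuous, has bounded domain, and vanishes at $0$. For $c\in\mathcal B$ and $\|u\|\le\gamma/2$, it is at most $2G\|u\|$.

(b) Let $v=c'-c$. If $u\in\frac12M(c)$, then $v\pm u\in M(c)$, so

$$g_{c'}(u)=D(v+u)+D(v-u)-2D(v)\le2\epsilon .$$

By (a), $u/2\in M(c')$. Conversely, let $u\in M(c')$. Then $D(v+u)+D(v-u)\le\epsilon+2D(v)\le\epsilon+D(2v)$. Since $\pm\frac23u=\frac23(v\pm u)+\frac13(-2v)$, convexity gives

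$$g_c(\tfrac23u)\le\tfrac23\big(\epsilon+D(2v)+D(-2v)\big)\le\tfrac43\epsilon .$$

Hence $u/2\in M(c)$.

(c) A common point $x$ would give $M(c')\subseteq4M(x)\subseteq8M(c)$ by (b), and so $c'-c\in aM(c)$. ∎

### B. A Regularized Gradient

We smooth $L$ as in the entropic barrier [15]. For $p\in\mathbb R^m$, let $\mu_p$ have density proportional to $\exp((p\cdot y-L(y))/\epsilon)$ on $\mathcal X$. We use two known facts.

- The map from $p$ to the mean of $\mu_p$ is a diffeomorphism from $\mathbb R^m$ onto the interior of $\mathcal X$, with Jacobian $\mathrm{Cov}(\mu_p)/\epsilon$ [17, Chs. 2–3].
- A log-concave density on $\mathbb R^m$ with mean zero and identity covariance is at most $C_m$ everywhere and at least $1/C_m$ on $\frac19\mathbb B$, where $C_m$ depends only on $m$ [18, Thm. 5.14].

Let $p(x)$ be the inverse of the mean map, and let $\Sigma(x)=\mathrm{Cov}(\mu_{p(x)})$. The Jacobian of $p(\cdot)$ is $\epsilon\Sigma(x)^{-1}\succ0$, so $p(\cdot)$ is monotone.

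Let $\varphi$ be the density of $\Sigma(x)^{-1/2}(Y-x)$ for $Y\sim\mu_{p(x)}$. Then

$$g_x\big(\Sigma(x)^{1/2}y\big)=\epsilon\log\frac{\varphi(0)^2}{\varphi(y)\varphi(-y)} .$$

This is at most $C\epsilon$ on $\frac19\mathbb B$, so the convex set $\Sigma(x)^{-1/2}M(x)$ contains $C^{-1}\mathbb B$. On this set $\varphi\ge\varphi(0)^2/(eC_m)$, so its volume is at most $C$. A convex set that contains $C^{-1}\mathbb B$ and has volume at most $C$ has bounded diameter. Therefore

$$C^{-1}\Sigma(x)^{1/2}\mathbb B\subseteq M(x)\subseteq C\,\Sigma(x)^{1/2}\mathbb B.\tag{9}$$

Now let $x\in c_n+\kappa M(c_n)$. By Lemma 2, $x$ is interior to $\mathcal X$, and with (9) we get $\Sigma(x)\preceq C\Sigma(c_n)$ and $\frac19\Sigma(x)^{1/2}\mathbb B\supseteq(\epsilon/C)\mathbb B$. Take $u$ of length $\epsilon/C$ in the direction of $p(x)$. The densities of $\mu_{p(x)}$ at $x+u$ and at $x$ are within a constant factor. Hence $p(x)\cdot u\le C\epsilon+G\|u\|$, which gives $\|p(x)\|\le C$.

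### C. A Local Volume Bound

Let $h_{n,1}\le\dots\le h_{n,m}$ be the eigenvalues of $\Sigma(c_n)^{1/2}$. Fix $R>0$. As in Steiner formulas for convex functions [16], consider $\Phi(x)=x+R\,p(x)$. This map is injective because $p(\cdot)$ is monotone.

The set $Q_n=c_n+(\kappa M(c_n)\cap R\mathbb B)$ has volume $\gtrsim\prod_i(h_{n,i}\wedge R)$ by (9). On $Q_n$, the Jacobian determinant of $\Phi$ is $\gtrsim\prod_i(1+R\epsilon/h_{n,i}^2)$. For the centers in any one ball of radius $R$, the sets $\Phi(Q_n)$ are disjoint and lie in a ball of radius $CR$. Comparing volumes and dividing by $R^m$ gives

$$\sum_{n:\ c_n\text{ in the ball}}\ \prod_{i=1}^m\min\Big\{1,\ \frac{h_{n,i}}R+\frac{\epsilon}{h_{n,i}}\Big\}\le C.\tag{10}$$

### D. Counting Along the Curve

Fix $q\ge1$ and $r\in\{0,\dots,m\}$. Put $q_i=q^{2^{i-1}}$, so that $q_1\cdots q_{i-1}=q_i/q$. Say that $c_n$ has *type* $i\le r$ if $i$ is the first index with $h_{n,i}>\epsilon q_i$.

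For type $i$, apply (10) with $R=\epsilon q_i$. A factor with index $i'<i$ is at least $1/q_{i'}$, and the other factors equal $1$. So each ball contains $\lesssim q_i/q$ centers of type $i$. The curve is covered by at most $1+\ell/R$ balls. Hence there are $\lesssim q_i/q+\ell/(\epsilon q)$ such centers.

For the centers without a type, apply (10) to a ball of radius $R=\sqrt m\,T$ containing $\mathcal B$. The first $r$ factors are at least $1/q_1,\dots,1/q_r$. The others are at least $1\wedge2\sqrt{\epsilon/R}\gtrsim\sqrt\epsilon$. Adding all the counts gives

$$N\lesssim\frac{\ell}{\epsilon q}+q^{2^r-1}\epsilon^{-(m-r)/2}.\tag{11}$$

If $\ell\le\epsilon$, take $(r,q)=(m,1)$ to get $N\lesssim1$. Otherwise let $r$ attain the minimum in (7), and define $q_*$ by $q_*^{2^r}=(\ell/\epsilon)\,\epsilon^{(m-r)/2}$. At $q=q_*$, both terms of (11) equal $\mathcal N(\epsilon,\ell)$, which proves the claim if $q_*\ge1$. If $q_*<1$, then $\mathcal N(\epsilon,\ell)>\ell/\epsilon$, and $(r,q)=(m,1)$ proves it. ∎

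## Appendix B: Proof of Theorem 1

### A. The Grid and the Path

Let $\epsilon=\psi_m(K/S,\ell)\le1$ and $\nu=K\epsilon^2/S=1\vee\mathcal N(\epsilon,\ell)$. Then $1\le\nu\le\epsilon^{-m/2}$. By continuity there is a $q\in[1,\epsilon^{-1/2}]$ such that the numbers $a_i=q^{2^{i-1}}\wedge\epsilon^{-1/2}$, $i\le m$, have product $\nu$. They satisfy $a_i\le q\,a_1\cdots a_{i-1}$.

Let $r\ge1$ be the number of indices $i\le m$ with $q^{2^{i-1}}\le\epsilon^{-1/2}$, so that $\nu=q^{2^r-1}\epsilon^{-(m-r)/2}$. If $\nu>1$, then (7) gives

$$\nu^{2^r}\le(\ell/\epsilon)^{2^r-1}\epsilon^{-(m-r)/2}=\big(\ell/(\epsilon q)\big)^{2^r-1}\nu,\qquad\text{so}\qquad\epsilon q\nu\le\ell.\tag{12}$$

Let $\mathcal Z=\prod_i\{0,\dots,\lfloor a_i\rfloor-1\}$ and $N=|\mathcal Z|$. Then $2^{-m}\nu\le N\le\nu\le K/2$. With $\zeta=1/(4m^2)$, define for $z\in\mathcal Z$

$$x(z)_i=\frac12+\frac{\epsilon a_iz_i}{2m},\qquad\phi(z)=1-\frac1m\sum_ix(z)_i+\zeta\epsilon\|z\|^2,\qquad\lambda(z)_i=\frac{1-z_i/a_i}{m}.$$

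Since $z_i<a_i\le\epsilon^{-1/2}$, we have $x(z)\in[\frac12,1]^m$, $\phi(z)\in[0,1]$ and $\lambda(z)\ge0$.

Visit the points $x(z)$ in snake order from $z=0$, with the first coordinate changing fastest. If $\nu=1$ there is only one point. Otherwise there are at most $a_i\cdots a_m$ edges in direction $i$, each of length $\epsilon a_i/(2m)$. The total length is at most $\epsilon q\nu/2\le\ell/2$ by (12).

The sequence $b^\circ$ pauses at each $x(z)$ for $\tau=\lfloor K/(2N)\rfloor\ge K/(4N)$ episodes. It crosses an edge of length $e$ in $\lceil eK/\ell\rceil$ equal steps. The pauses use at most $K/2$ episodes, and so do the intermediate points. Any remaining episodes repeat the last point.

### B. The Class

Let $\Delta=\zeta\epsilon/2^{m+2}$. The kernels are indexed by signs $\sigma_{s,z}\in\{\pm1\}$, for $s\le S$ and $z\in\mathcal Z$. The initial state $s$ is uniform. In the first slot the actions are as follows.

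- Action $(z,y)\in\mathcal Z\times\{\pm1\}$ consumes $x(z)$ and has loss $\phi(z)$. It leads to state 1 with probability $\frac12-\Delta y\sigma_{s,z}$, and to state 2 otherwise.
- An idle action consumes nothing, has loss 1, and leads to state 1.

In the second slot nothing is consumed, and the loss is 1 in state 1 and 0 elsewhere. The idle action provides the slack $\gamma=\frac12$. Consumption does not depend on $\sigma$, and changing $\sigma$ only relabels $y$. This proves part 2.

Direct expansion gives

$$\phi(z')+\lambda(z)\cdot x(z')=\omega(z)+\zeta\epsilon\|z'-z\|^2,\qquad\omega(z)=1-\sum_i\frac{z_i}{2ma_i}-\zeta\epsilon\|z\|^2\le1 .$$

Consider expected loss plus consumption priced at $\lambda(z)$. From state $s$, the action $(z,\sigma_{s,z})$ costs $\omega(z)+\frac12-\Delta$. Every other action costs at least $2\Delta$ more. So always playing $(z,\sigma_{s,z})$ is optimal at budget $x(z)$.

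Let $\mathrm{err}_z(\pi)$ be the probability that the first action of $\pi$ differs from $(z,\sigma_{s,z})$. Whenever $V_d(\pi)\le b$, we obtain

$$V_l(\pi)-L(x(z))+\lambda(z)\cdot(b-x(z))\ge2\Delta\,\mathrm{err}_z(\pi).\tag{13}$$

### C. Fixed Budgets Are Easy

Fix $x\in\mathcal X$. With correct signs, the loss and consumption of a mode do not depend on $s$. So $L(x)$ is the value of a known linear program over distributions on $\mathcal Z\cup\{\text{idle}\}$, with $m$ inequality constraints. It has an optimal solution $\mu$ supported on at most $m+1$ points. The learner always draws its mode from $\mu$, so it is always safe.

Let $\iota=\log((m+1)S/\delta)$. For a pair $(s,z)$ with $v=\mu(z)/S>0$, the learner chooses $y$ uniformly during the first $n_z=\lceil\iota/(2v\Delta^2)\rceil$ episodes. Each visit casts the vote $y$ if the next state is 2, and $-y$ otherwise. Afterwards the learner plays the majority vote.

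Each vote equals $\sigma_{s,z}$ with probability $\frac12+\Delta$. By the Chernoff bound, the majority is wrong or tied with probability at most

$$\big(1-v+v\sqrt{1-4\Delta^2}\big)^{n_z}\le e^{-2v\Delta^2n_z}\le e^{-\iota}.$$

So all majorities are correct with probability at least $1-\delta$. A pair costs $v\Delta$ per episode until it commits. The regret after $n$ episodes is then at most

$$\min\Big\{n\Delta,\ \Delta+\frac{(m+1)S\iota}{2\Delta}\Big\}\le\sqrt{(m+1)S\iota\,n},$$

where we bounded the minimum by the geometric mean. This proves part 1.

### D. The Moving Budget Is Hard

We use Assouad's method. Fix any algorithm. Let $W_{s,z}\in[0,1]$ be the probability that $\pi_k$ does not play $(z,\sigma_{s,z})$ from state $s$, averaged over the $\tau$ episodes of the pause at $x(z)$. Let $W$ be the average of $W_{s,z}$ over all pairs. Let $n_{s,z}$ count all episodes in which mode $z$ is played from $s$.

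Suppose that $\sigma$ and $\sigma'$ differ only at $(s,z)$. On any history, their two versions of $W_{s,z}$ sum to at least 1. By the chain rule, the KL divergence between their laws of the history is at most $16\Delta^2\,\mathbb E_\sigma n_{s,z}$. Pinsker's inequality gives

$$\mathbb E_\sigma W_{s,z}+\mathbb E_{\sigma'}W_{s,z}\ge1-\sqrt{8\Delta^2\,\mathbb E_\sigma n_{s,z}} .$$

Average over $\sigma$ and $(s,z)$. By Jensen's inequality, $\sum n_{s,z}\le K$ and $K/(SN)\le2^m/\epsilon^2$, we get

$$2\,\mathbb EW\ge1-\sqrt{8\Delta^2K/(SN)}\ge\tfrac78 .$$

So some $\sigma$ has $\mathbb E_\sigma W\ge\frac7{16}$. Under this $\sigma$, $W\ge\frac18$ with probability at least $\frac5{14}>\frac13$. On that event,

$$\sum_z\ \sum_{k\text{ in the pause at }x(z)}2\Delta\,\mathrm{err}_z(\pi_k)=2\Delta\tau NW\ge\frac{\Delta K}{16}=c_mK\epsilon.\tag{14}$$

If no budget is violated, every term of (2) is nonnegative. Then (13) with $b=x(z)$, together with (14), proves part 3. ∎

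## Appendix C: Proof of Theorem 2

### A. High-Probability Event and Safety

At most $(2m+1)K$ copies ever enter a mixture. When a copy first enters, generate its whole run of $K$ episodes independently, and reveal one episode each time it is selected. This does not change the law of the process.

Let $\mathcal G$ be the event that every copy satisfies Definition 1 and that, for all $n\le K$, its first $n$ realized losses have average within $\bar\rho/\sqrt n$ of $L(x)$, where $x$ is its budget. A safe policy has $V_l\ge L(x)$. So Definition 1 and the Azuma–Hoeffding inequality bound the failure probability of each copy by $2\delta'$. Thus $\Pr(\mathcal G)\ge1-\delta/2$.

Let $X_k$ be the budget of the copy selected in episode $k$, and let $\mathbb E_k$ denote expectation over this selection. On $\mathcal G$ we have $V_d(\pi_k)\le\mathbb E_kX_k=b_k$, which proves safety. If $K\le\bar\rho^2$, the regret bound is trivial, so assume $K>\bar\rho^2$.

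### B. All Cells Are Valid on $\mathcal G$

At level 0 we have $M_{2T}(c)=U[-1,1]^m$, so (6) holds. Consider a valid cell of level $j$, and write $\epsilon=\epsilon_j$.

In every test, $|\hat g_n-g_c(u)|\le\eta_n$. So rejection implies $g_c(u)>\epsilon/2$; for an immediate rejection this follows from (5) and (6). Acceptance implies $g_c(u)\le\epsilon/2+2\eta_n\le\epsilon$. If round $n\ge2$ starts, then $\epsilon<4\eta_{n-1}$ and $g_c(u)\le\epsilon/2+2\eta_{n-1}$. Also $g_c(u)+\epsilon\le4T\le4\bar\rho$. Hence, in every round $n\ge1$,

$$g_c(u)+\epsilon\lesssim\bar\rho/\sqrt n.\tag{15}$$

During calibration, $\tilde U\mathbb B_1\subseteq M_\epsilon(c)\subseteq128m\,U\mathbb B_1$. Each replacement doubles $|\det\tilde U|$, so there are at most $m\log_2(128m)$ replacements. The number of copies per cell is therefore at most some $\Gamma\le C$.

We claim that the final frame satisfies $M_{\epsilon/2}(c)\subseteq4\tilde U[-1,1]^m$. Otherwise $\tilde Uy\in M_{\epsilon/2}(c)$ for some $y$ with $\|y\|_\infty=4$. Rounding $y/2$ to the grid gives $v=y/2+e\in\mathcal V$ with $\|e\|_1\le\frac14$. The vector $\tilde U(2e)$ lies in $\frac12M_\epsilon(c)\subseteq M_{\epsilon/2}(c)$. So $\tilde Uv$, the midpoint of $\tilde Uy$ and $\tilde U(2e)$, lies in $M_{\epsilon/2}(c)$. This contradicts its rejection.

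It follows that $M_\epsilon(c)\subseteq8m\,\tilde U\mathbb B_1$. A child has center $c'\in c+\frac12M_\epsilon(c)$, so Lemma 2 gives

$$\tfrac18\tilde U\mathbb B_1\subseteq\tfrac18M_\epsilon(c)\subseteq M_{\epsilon/2}(c')\subseteq2M_\epsilon(c)\subseteq16m\,\tilde U\mathbb B_1 .$$

Thus the child is valid, and all cells are valid by induction.

### C. The Number of Cells

A new center is not covered by any older cell of its level. By (6) and Lemma 2(c), the sets $c+\kappa M_{\epsilon_j}(c)$ of level $j$ are disjoint for $\kappa=1/(2304m)$. In particular, the children of one cell carry disjoint translates of $\frac\kappa8M_{\epsilon_j}(c)$ inside $c+M_{\epsilon_j}(c)$. So each cell has at most $(8/\kappa)^m$ children.

Fix any curve of length at most $\ell$. Put $\psi=\psi_m(K/\bar\rho^2,\ell)$, which lies in $[\bar\rho/\sqrt K,1)$. Choose $J$ with $\psi\le\epsilon_J<2\psi$, so that $J\lesssim\log K$.

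- *Levels $j\le J$.* We have $\mathcal N(2\epsilon,\ell)\le\mathcal N(\epsilon,\ell)/\sqrt2$. By Lemma 1, these levels have $\lesssim\log K+\mathcal N(\psi,\ell)$ centers on the curve in total.
- *Levels $j>J$.* Each such cell has a calibrated parent of level at least $J$. That parent served at least $256\bar\rho^2/\epsilon_J^2$ episodes while testing $u=0$. So there are $\lesssim K\psi^2/\bar\rho^2$ such cells.

Since $\mathcal N(\psi,\ell)\le K\psi^2/\bar\rho^2$, we conclude that

$$\#\{\text{cells centered on the curve}\}\lesssim\log K+K\psi^2/\bar\rho^2.\tag{16}$$

### D. The Regret

In episode $k$, let the serving cell have center $c$ and level $j(k)$, and let it be testing $u$. Let $\tilde\pi_k$ be the policy of the selected copy, and let $I_k$ indicate that this copy is the probe. By validity and $\mathbb E_kX_k=b_k$,

$$\mathbb E_kL(X_k)-L(b_k)=\mathbb E_kD(X_k-c)-D(b_k-c)\le w\,g_c(u)+\epsilon_{j(k)} .$$

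Define

$$Y_k=V_l(\tilde\pi_k)-L(X_k)+I_k\big(g_c(u)+2\epsilon_{j(k)}/w\big).$$

On $\mathcal G$, it follows that $V_l(\pi_k)-L(b_k)+\epsilon_{j(k)}\le\mathbb E_kY_k$.

The bound $|Y_k|\le C$ holds whether or not $\mathcal G$ occurs. By Azuma–Hoeffding, $\sum_k\mathbb E_kY_k\le\sum_kY_k+C\bar\rho\sqrt K$ with probability at least $1-\delta/2$. On $\mathcal G$, a copy that is run $n$ times contributes $\lesssim\bar\rho\sqrt n$ to $\sum_kY_k$, by Definition 1 and (15).

Let cell $\mathsf C$ serve $n_{\mathsf C}$ episodes, so that $\sum_{\mathsf C}n_{\mathsf C}=K$. Applying Cauchy–Schwarz within each cell gives, with probability at least $1-\delta$,

$$\sum_k\big[V_l(\pi_k)-L(b_k)+\epsilon_{j(k)}\big]\lesssim\bar\rho\sum_{\mathsf C}\sqrt{\Gamma\,n_{\mathsf C}}.\tag{17}$$

All centers lie on the polygonal curve through $b_1,\dots,b_K$. Cauchy–Schwarz and (16) finish the proof. ∎

## Appendix D: Proof of Theorem 3

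### A. The Lower Bound

Choose $\lambda_k\in-\partial L(b_k^\circ)$, with $\lambda_k=\lambda(z)$ during the pause at $x(z)$, as (13) allows. These vectors do not depend on $\sigma$ and have norm at most $G=8$. Set

$$f_k(b)=\beta\lambda_k\cdot b+\tfrac\theta2\|b-b_k^\circ\|^2 .$$

If $V_d(\pi_k)\le b_k$, the regret of episode $k$, apart from switching, is at least

$$\beta\big[V_l(\pi_k)-L(b_k^\circ)+\lambda_k\cdot(b_k-b_k^\circ)\big].$$

This is always nonnegative. During the pause at $x(z)$ it is at least $2\beta\Delta\,\mathrm{err}_z(\pi_k)$, by (13). The proof of (14) did not use the algorithm's budgets, so (14) still applies. The comparator's switching cost is at most $\alpha(m/4+\ell^2/K)$, which proves (a).

### B. The Slope Search

Let $m=1$, and work on the event of Appendix C. Safety follows as before, and we may again assume $K>\bar\rho^2$. Consider a cell with $\epsilon=\epsilon_j$ and $M_\epsilon(c)=[-h,h]$.

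After refining its frame, the cell tests $\gamma/2$. If this is accepted, it sets $u=\gamma/2$. Otherwise it bisects $[0,\gamma/2]$, keeping an accepted left end and a rejected right end, until the ends are within $\epsilon/(16G)$. It then takes $u$ to be the left end. Its slope $\hat p$ is the average loss at $c+u$ minus that at $c-u$, divided by $2u$, taken from the test of $u$.

Every existing level has $\epsilon_j\ge\bar\rho/\sqrt K$. For $j\ge1$ this holds because a parent has finished its test of $0$. So the search adds $O(\log K)$ tests per cell, and (16) and (17) hold with $\Gamma\lesssim\log K$.

If bisection is used, then $g_c(u)>3\epsilon/8$, since $g_c$ is $2G$-Lipschitz on $[0,\gamma/2]$. Also $g_c(u)\le\epsilon u/h$, so $u\ge3h/8$. If it is not used, then $u=\gamma/2\le h\le T$. In both cases $h\lesssim u\le h$.

Let $s$ be the slope of the chord of $L$ over $[c-u,c+u]$, and let $p\in\partial L(c)$. Acceptance gives $|\hat p-s|\le\epsilon/(16u)$. Moreover $|s-p|=|D(u)-D(-u)|/(2u)\le\epsilon/(2u)$. Thus $|\hat p-p|\lesssim\epsilon/h$, and $|\hat p|\le C$ by Lemma 2(a). It follows that

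$$L(b)\le L(c)+\hat p\,(b-c)+C\epsilon\qquad\text{for }|b-c|\le h .$$

We also have

$$L(y)\ge L(c)+\hat p\,(y-c)+\frac{\epsilon|y-c|}{8h}-C\epsilon\qquad\text{for }y\in\mathcal X .$$

If $|y-c|\le u$ or bisection was not used, then $|y-c|\lesssim h$, and this follows from the subgradient inequality. Otherwise convexity gives

$$L(y)-L(c)-s\,(y-c)\ge\frac{g_c(u)}{2u}|y-c|\ge\frac{3\epsilon}{16u}|y-c|,$$

and replacing $s$ by $\hat p$ loses at most $\epsilon|y-c|/(16u)$.

### C. The Upper Bound

In episode $k$, let the serving cell have center $c$, level $j$ and half-width $h$. For $j\ge1$, let $\hat p_k$ be the slope of the cell taken at level $j-1$, which has center $c'$ and half-width $h'$. Both cells cover $b_k$, so Lemma 2 gives $h'\le16h$ and $|c-c'|\le9h$. Applying the two inequalities above to the cell at $c'$ yields, for all $y\in\mathcal B$,

$$L(b_k)-L(y)\le\hat p_k\,(b_k-y)+C\epsilon_j-\frac{\epsilon_j|y-c|}{64h}.\tag{18}$$

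For $j=0$, set $\hat p_k=0$. Then (18) still holds, since $\epsilon_0=2T$ and $h\ge\gamma/2$.

Projected gradient descent on a bounded interval, with bounded gradients and step $K^{-1/2}$, has dynamic regret $O((1+\ell)\sqrt K)$ against every sequence of path length at most $\ell$ [19, Thm. 2]. Applied to the linear losses in (4), this gives

$$\sum_k\big(f_k'(b_k)+\beta\hat p_k\big)(b_k-b_k^\circ)\lesssim(1+\ell)\sqrt K .$$

The total switching cost of (4) is at most $C$.

Let $\mathcal I$ be the smallest interval containing $b^\circ_1,\dots,b^\circ_K$. Its length is at most $\ell$. For each cell, put $\chi_{\mathsf C}=1+\mathrm{dist}(c,\mathcal I)/h$ and $\epsilon_{\mathsf C}=\epsilon_j$. Combine the convexity of $f_k$ with (18) at $y=b_k^\circ$, and then use (17), whose summands $V_l(\pi_k)-L(b_k)$ are nonnegative. This gives

$$\mathrm{Reg}(b^\circ)\le C(1+\ell)\sqrt K+\beta\sum_{\mathsf C}\Big(C\bar\rho\sqrt{\Gamma n_{\mathsf C}}-\frac{\epsilon_{\mathsf C}\,\chi_{\mathsf C}\,n_{\mathsf C}}{64}\Big).$$

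*Cells centered in $\mathcal I$.* Apply (16) with $\mathcal I$ as the curve. By Cauchy–Schwarz, these cells contribute $\lesssim K\psi_1(K/\bar\rho^2,\ell)\log K$.

*Cells centered outside $\mathcal I$.* Maximizing over $n_{\mathsf C}$ shows that each contributes $\lesssim\bar\rho^2\Gamma/(\epsilon_{\mathsf C}\chi_{\mathsf C})$. Let $H_{\mathsf C}$ be the half of $[c-\kappa h,c+\kappa h]$ that points away from $\mathcal I$. Since $h\ge\epsilon_j/(2G)$,

$$\frac1{\chi_{\mathsf C}}\le\frac2\kappa\int_{H_{\mathsf C}}\frac{dx}{\epsilon_j/(2G)+\mathrm{dist}(x,\mathcal I)} .$$

Within one level, the sets $H_{\mathsf C}$ are disjoint subsets of $\mathcal X\setminus\mathcal I$. So the sum of $1/\chi_{\mathsf C}$ over that level is $\lesssim\log K$. The sum of $1/\epsilon_j$ over the existing levels is at most $2\sqrt K/\bar\rho$. These cells therefore contribute $\lesssim\bar\rho\sqrt K\log^2K$.

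Finally, (8) gives $K\psi_1(K/\bar\rho^2,\ell)=\bar\rho\sqrt K\vee\bar\rho^{4/5}(\ell\wedge1)^{1/5}K^{3/5}$, which proves (b). ∎
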